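# Optimal Discriminators for GANs and the Price of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative Adversarial Networks (GANs) are meant for data whose distribution escapes any parametric description. Yet the known Jensen-Shannon oracle inequalities for the original GAN require the discriminators to approximate the likelihood ratio between this distribution and the generators. We remove that requirement and determine the exact cost of doing so. As soon as the discriminator family contains certain explicit functions of pairs of generators, the GAN is within a factor $4.403\ldots$ of the best generator, whatever the target. No estimator that is consistent for the best generator can guarantee a smaller factor. If the discriminators are capped at $(\sqrt5-1)/2$ and closed under an explicit recursion, the factor drops to $3.270\ldots$, which no rule for selecting a generator can improve. Both guarantees hold for finite samples, with high probability and a fast remainder. We also determine the whole trade-off between these two extremes, and attain each of its points with at most two GANs.

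## 1 Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) learn to imitate a data set by letting a generator play against a discriminator. For data such as images, no available generator is exactly right. The realistic goal is to do nearly as well as the best one, and the task of the discriminators is to identify it. This article asks how well they can do so when nothing is assumed about the data, and which discriminators do it best.

We use the framework of Biau et al. (2020). All densities are taken with respect to a $\sigma$-finite measure $\mu$ on a Borel set $E\subset\mathbb R^d$. The data $X_1,\dots,X_n$ are i.i.d. with unknown density $p^\star$. Each generator $G_\theta$, $\theta\in\Theta$, maps a noise variable $Z$ to a variable with density $p_\theta$, and $Z_1,\dots,Z_n$ are i.i.d. copies of $Z$, independent of the data. The discriminators form a family $\mathscr D$ of Borel functions from $E$ to $[0,1]$, which contains the constant $1/2$. The GAN estimator $\hat\theta$ minimizes, up to an error $1/n$, the criterion
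$$\hat W(\theta)=\sup_{D\in\mathscr D}\hat L(\theta,D),\qquad \hat L(\theta,D)=\frac1n\sum_{i=1}^n\Big[\ln\big(2D(X_i)\big)+\ln\big(2-2D\circ G_\theta(Z_i)\big)\Big].\tag{1}$$
This is the original criterion, normalized to vanish at $D=1/2$. We set $L=\mathbb E\hat L$ and
$$W(\theta)=\sup_{D\in\mathscr D}L(\theta,D),\qquad J(\theta)=2D_{\rm JS}(p^\star,p_\theta),\qquad \mathrm{opt}=\inf_{\theta\in\Theta}D_{\rm JS}(p^\star,p_\theta),$$
where $D_{\rm JS}$ is the Jensen-Shannon divergence. One has $0\le W\le J$, and $W(\theta)=J(\theta)$ if $\mathscr D$ contains $D^\star_\theta=p^\star/(p^\star+p_\theta)$.

Biau et al. (2020) bound $D_{\rm JS}(p^\star,p_{\hat\theta})-\mathrm{opt}$ when $\mathscr D$ approximates every $D_\theta^\star$ uniformly. Puchkin et al. (2024) improve the sampling error and express the approximation error as
$$\Delta_{\mathscr D}=\tfrac12\sup_{\theta\in\Theta}\big(J(\theta)-W(\theta)\big).$$
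However, $D\approx D_\theta^\star$ means $p^\star\approx p_\theta D/(1-D)$. Such bounds are thus informative only when $p^\star$ is close to a parametric model after all. In some of their experiments, Biau et al. use instead the discriminators $p_{\theta'}/(p_{\theta'}+p_\theta)$, which involve the generators alone. We show that suitable modifications of this choice are optimal.

Comparing candidates through their likelihood ratios is an old idea. It underlies the estimator of Yatracos (1985) and the $\rho$-estimators of Baraud et al. (2017), and the truncation of these ratios goes back to Huber (1965). These estimators are within a constant factor of the best candidate for every target. In total variation, the best factor for selecting a candidate is $3$ (Bousquet et al., 2019). For the squared Hellinger distance and two candidates, Modak et al. (2025) place it between $2+\sqrt2$ and $3+2\sqrt2$. On the GAN side, Bai et al. (2019) build discriminators from the generator densities for integral probability metrics, and Gao et al. (2019) prove that (1) resists contamination in location models. These works do not give the best factor achievable by (1), nor do they ask whether an optimal factor is compatible with consistency.

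Two constants govern our answers. Let $h$ be the binary entropy in bits, let $\kappa_1=0.2270\ldots$ be the solution of $h(\kappa)=1-\kappa$ in $(0,1/2)$, and let $\tau=(\sqrt5-1)/2$ and $\kappa_\star=1-\tau=\tau^2$. Put
$$C_1=\frac1{\kappa_1}=4.403\ldots\qquad\text{and}\qquad C_\star=\frac{1}{\log_2(2\tau)}=3.270\ldots$$
In Section 2 we characterize the guarantees available to an arbitrary estimator. A consistent one cannot have a worst-case factor below $C_1$, and none can go below $C_\star$. Section 3 shows that the original GAN attains both constants under conditions on $\mathscr D$ that do not involve $p^\star$. Section 4 gives finite-sample bounds and explicit discriminator families. The longer proofs are in Section 5. Our results concern the solutions of (1), and we do not study how to compute them.

## 2 Optimality properties

For $\xi,q\ge0$ and $D\in(0,1)$, let
$$\ell(\xi,q,D)=\xi\ln(2D)+q\ln(2-2D),\qquad j(\xi,q)=\sup_D\ell(\xi,q,D).$$
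Thus $L(\theta,D)=\int\ell(p^\star,p_\theta,D)\,{\rm d}\mu$ and $J(\theta)=\int j(p^\star,p_\theta)\,{\rm d}\mu$. The function $j$ is continuous, convex, symmetric, and positively homogeneous, with $j(\xi,0)=\xi\ln2$. Moreover,
$$j(\xi,q)=(\xi+q)\Big(1-h\Big(\frac{\xi}{\xi+q}\Big)\Big)\ln2\ \ge\ \frac{(\xi-q)^2}{2(\xi+q)},\qquad \partial_\xi^2j(\xi,q)=\frac{q}{\xi(\xi+q)},\tag{2}$$
where the inequality is Pinsker's.

In this section $\Theta$ is finite. An estimator is any sequence of possibly randomized rules $\hat\theta_n\in\Theta$, which may use full knowledge of the densities $p_\theta$. We say that it has **pointwise factor** $A$ if, for every density $p^\star$ and every $\eta>0$,
$$\mathbb P\big(D_{\rm JS}(p^\star,p_{\hat\theta_n})>A\cdot\mathrm{opt}+\eta\big)\to0.$$
It has **uniform factor** $C$ if, for every $\eta>0$,
$$\sup_{p^\star}\mathbb P\big(D_{\rm JS}(p^\star,p_{\hat\theta_n})>C\cdot\mathrm{opt}+\eta\big)\to0.$$
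The pointwise factor describes samples large enough to resolve the target, and $A=1$ means consistency for the best generator. The uniform factor also covers targets that are too complex for the sample size.

**Theorem 2.1.** *Let $A,C\ge1$. Every finite family of generators admits an estimator with both pointwise factor $A$ and uniform factor $C$ if and only if*
$$C\ge C_\star\qquad\text{and}\qquad AC\big(1-h(1/C)\big)\ge1.\tag{3}$$
*When (3) fails, there is a counterexample with two generators. When it holds, the estimator is obtained by solving at most two problems of the form (1) and comparing their values.*

For $A=1$, condition (3) reads $C\ge C_1$. Consistency therefore has a price: it raises the best uniform factor from $3.27$ to $4.40$. The least pointwise factor compatible with $C=4$ is about $1.32$, and the least one compatible with $C=C_\star$ is about $2.74$.

We stress that the factors are defined in probability. Guarantees in expectation are a different matter, since randomization can then help (Mahalanabis and Štefankovič, 2008).

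*Proof of necessity.* We hide mass at a scale that the sample cannot see, as in Bousquet et al. (2019) and Modak et al. (2025). Let $\mu$ be the Lebesgue measure on $[0,3)$, and write $(a_0,a_1,a_2)$ for the density equal to $a_i$ on $E_i=[i,i+1)$.

Given such a density $\bar p$, a *version hidden on $E_i$* is obtained as follows. Cut $E_i$ into $N$ equal blocks, and each block into $N$ equal pieces. In each block, independently, move all the mass onto one piece chosen uniformly at random. Every resulting density $\tilde p$ satisfies, for any constant $q\ge0$,
$$\int_{E_i}j(\tilde p,q)\,{\rm d}\mu=j(a_i,q/N)+(1-1/N)q\ln2\ \longrightarrow\ (a_i+q)\ln2\quad\text{as }N\to\infty.$$
A sample from the random density $\tilde p$ can be coupled with a sample from $\bar p$ so that they agree unless two observations fall in the same block. This event has probability at most $n^2/N$. Take $N=n^3$. Then any decision made with probability $\pi$ under $\bar p$ is made with probability at least $\pi-1/n$ under some hidden version.

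*First example.* Suppose that $C\ge C_\star$ and $AC(1-h(1/C))<1$. By (2), there exists $q>C-1$ such that $Aj(1,q)<\ln2$. For small $t>0$, let
$$\bar p=(t,0,1-t),\qquad p_0=(0,0,1),\qquad p_1=(qt,0,1-qt).$$
The cell $E_2$ contributes $O(t^2)$ to every divergence. Under $\bar p$,
$$J(0)=t\ln2+O(t^2),\qquad J(1)=tj(1,q)+O(t^2).$$
Under the versions hidden on $E_0$, in the limit $N\to\infty$,
$$J(0)=t\ln2+O(t^2),\qquad J(1)=t(1+q)\ln2+O(t^2).$$
Fix $t$ so small that $J(0)>AJ(1)$ in the first case and $J(1)>CJ(0)$ in the second. An estimator with pointwise factor $A$ selects $1$ under $\bar p$ with probability tending to one. It then does so along a sequence of hidden versions, and cannot have uniform factor $C$.

*Second example.* Suppose that $C<C_\star$. Adapting the example of Modak et al. (2025), let
$$\bar p=(\tau t,\tau t,1-2\tau t),\qquad p_0=(t,0,1-t),\qquad p_1=(0,t,1-t).$$
For each $n$, some $i\in\{0,1\}$ is selected under $\bar p$ with probability at least $1/2$. Under the versions hidden on $E_i$, as $N\to\infty$ and then $t\to0$,
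$$\frac{J(i)}{J(1-i)}\to\frac{(1+2\tau)\ln2}{j(\tau,1)+\tau\ln2}=C_\star,$$
because $j(\tau,1)=\tau\ln(2\tau^2)+\ln(2\tau)=(1+2\tau)\ln(2\tau)-\tau\ln2$. For a small fixed $t$, no estimator has uniform factor $C$. $\square$

Sufficiency is proved in Section 5.2, using histogram discriminators whose values are capped. That argument is asymptotic and limited to finite families. For the two extreme constants $C_1$ and $C_\star$, the next sections remove both limitations.

## 3 Approximation properties

From now on $\Theta$ is arbitrary. For $\kappa\in(0,1/2)$ and $\theta,\theta'\in\Theta$, we transform a discriminator $D$ into
$$\Psi^\kappa_{\theta,\theta'}D=\kappa+(1-2\kappa)\,\frac{Dp_{\theta'}}{Dp_{\theta'}+(1-D)p_\theta},\tag{4}$$
with the convention $0/0=1/2$. When $D$ plays against $\theta'$, it implicitly guesses that the target is $p_{\theta'}D/(1-D)$. The map (4) turns this guess against $\theta$ and shrinks the result towards $1/2$. In particular, we define the pairwise discriminators
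$$D_{\theta,\theta'}=\Psi^{\kappa_1}_{\theta,\theta'}\tfrac12=\kappa_1+(1-2\kappa_1)\frac{p_{\theta'}}{p_{\theta'}+p_\theta}.$$
Let $\varepsilon\in[0,1/10]$. We consider two assumptions, neither of which mentions $p^\star$.

**Assumption $(H^1_\varepsilon)$** For all $\theta,\theta'\in\Theta$, the function $D_{\theta,\theta'}$ is within $\varepsilon$ of an element of $\mathscr D$ in supremum norm.

**Assumption $(H^\star_\varepsilon)$** Every $D\in\mathscr D$ satisfies $0<D\le\tau$. For all $D\in\mathscr D$ and $\theta,\theta'\in\Theta$, the function $\Psi^{\kappa_\star}_{\theta,\theta'}D$ is within $\varepsilon$ of an element of $\mathscr D$ in supremum norm.

The first assumption is preserved when $\mathscr D$ is enlarged. The second one deliberately limits the confidence of the discriminators.

**Theorem 3.1.** *Let $C=C_1$ under $(H^1_\varepsilon)$, and $C=C_\star$ under $(H^\star_\varepsilon)$. For every density $p^\star$, every minimizer $\bar\theta$ of $W$ satisfies*
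$$\sqrt{D_{\rm JS}(p^\star,p_{\bar\theta})}\le\sqrt{C\cdot\mathrm{opt}}+K\varepsilon,$$
*where $K$ is a universal constant. Neither value of $C$ can be lowered, even for $\varepsilon=0$.*

The proof rests on an inequality between real numbers. For $a>0$ and $\xi\ge0$, set
$$b_a(\xi)=j(\xi,a)-\ell\Big(\xi,a,\frac1{1+a}\Big)=\int_1^\xi\frac{a(\xi-x)}{x(x+a)}\,{\rm d}x.$$
This quantity is nonnegative and nondecreasing in $a$, and $b_1(\xi)=j(\xi,1)$.

**Lemma 3.1.** *Let $(\kappa,\beta,a)$ be either $\big(\kappa_1,\log_2\frac{1-\kappa_1}{\kappa_1},1\big)$ or $(\kappa_\star,1,\tau)$. Put $\gamma=1-2\kappa$ and $c=\log_2(1+\gamma)$. Then, for all $\xi,q\ge0$,*
$$c\,j(\xi,q)\le\ell\Big(\xi,q,\kappa+\frac{\gamma}{1+q}\Big)+\beta\,b_a(\xi).$$

The lemma is proved in Section 5.1.

*Proof of Theorem 3.1.* Fix $\theta,\theta'\in\Theta$, and let $\xi,q,q'$ be the values of $p^\star,p_\theta,p_{\theta'}$ at a point of $E$. In the pointwise inequalities below we may assume $q'>0$. The other cases follow by continuity, approaching $q=q'=0$ along the ray on which the fraction in (4) equals $1/2$.

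With the first triple of Lemma 3.1, we normalize $q'=1$ by homogeneity and integrate. This gives
$$cJ(\theta)\le L(\theta,D_{\theta,\theta'})+\beta J(\theta').$$
The equation $h(\kappa_1)=1-\kappa_1$ is equivalent to $1+\beta=cC_1$. Since $W(\theta')\le J(\theta')$, we obtain
$$J(\theta)\le C_1J(\theta')+c^{-1}\big[L(\theta,D_{\theta,\theta'})-W(\theta')\big].\tag{5}$$

With the second triple, $c=1/C_\star$. Given a value $D\in(0,\tau]$, we normalize $q'D/(1-D)=1$. Then $D=1/(1+q')$ and $q'\ge\tau$, so
$$b_\tau(\xi)\le b_{q'}(\xi)=j(\xi,q')-\ell(\xi,q',D).$$
The value of (4) is $\kappa_\star+\gamma/(1+q)$. Hence, for every discriminator with $0<D\le\tau$,
$$J(\theta)\le C_\star J(\theta')+c^{-1}\big[L(\theta,\Psi^{\kappa_\star}_{\theta,\theta'}D)-L(\theta',D)\big].\tag{6}$$

We next account for the approximation error. For any discriminator $D$, write $\omega=2D-1$ and $v(\theta,D)=\int\omega^2(p^\star+p_\theta)\,{\rm d}\mu$. Since $\ln(1+\omega)\le\omega-\omega^2/4$ on $[-1,1]$,
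$$\ell(\xi,q,D)\le(\xi-q)\omega-\frac{(\xi+q)\omega^2}4\le\frac{2(\xi-q)^2}{\xi+q}-\frac{(\xi+q)\omega^2}8.$$
By (2), it follows that
$$v(\theta,D)\le8\big(4J(\theta)-L(\theta,D)\big).\tag{7}$$
Let $D^\circ$ be the discriminator that plays against $\theta$ in (5), or in (6) with $D\in\mathscr D$. We claim that
$$L(\theta,D^\circ)\le W(\theta)+K\varepsilon\big(\sqrt{J(\theta)}+\varepsilon\big).$$
This is clear if $L(\theta,D^\circ)\le0$. Otherwise $v(\theta,D^\circ)\le32J(\theta)$ by (7). The segment joining $D^\circ$ to its approximation in $\mathscr D$ stays in $[0.1,0.9]$, and
$$\partial_\omega\ell=\frac{(\xi-q)-\omega(\xi+q)}{1-\omega^2}.$$
By the Cauchy-Schwarz inequality, $L(\theta,\cdot)$ varies along this segment by at most $K\varepsilon\big(\|p^\star-p_\theta\|_1+\sqrt{v(\theta,D^\circ)}+\varepsilon\big)$. Since $\|p^\star-p_\theta\|_1\le2\sqrt{J(\theta)}$ by (2), the claim follows.

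Insert the claim in (5), or in (6) and optimize over $D\in\mathscr D$. In both cases, for all $\theta,\theta'\in\Theta$,
$$J(\theta)\le CJ(\theta')+c^{-1}\big[W(\theta)-W(\theta')\big]+K\varepsilon\big(\sqrt{J(\theta)}+\varepsilon\big).\tag{8}$$
The bracket is nonpositive at $\theta=\bar\theta$. Solving for $\sqrt{J(\bar\theta)}$ gives the stated bound.

For sharpness, take the first example of Section 2 with $A=1$, and let $\mathscr D$ consist of all discriminators that are constant on each cell $E_i$. Then $(H_0^1)$ holds, and $W$ is the same under $\bar p$ and under its hidden versions. Thus $\bar\theta=1$ under these versions, which rules out any $C<C_1$. In the second example, keep only those discriminators with $0<D\le\tau$. Then $(H^\star_0)$ holds, and hiding on $E_{\bar\theta}$ rules out any $C<C_\star$. $\square$

**Remark 3.1.** The shrinkage in (4) is essential. Take two generators with disjoint supports, $p^\star=(1-t)p_0+tp_1$ with $0<t<1$, and the unshrunk discriminators $p_{\theta'}/(p_{\theta'}+p_\theta)$. The nonconstant ones give $L=-\infty$, so $W\equiv0$. The wrong generator is then a solution, although $\mathrm{opt}\to0$ as $t\to0$.

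## 4 Statistical analysis

### 4.1 An oracle inequality for arbitrary targets

We now return to the estimator $\hat\theta$ defined by (1). As usual, we take $\hat\theta$ and the suprema below to be measurable. We keep one standard condition from Biau et al. (2020).

**Assumption $(H_D)$** There exists $\kappa_0\in(0,1/2)$ such that $\kappa_0\le D\le1-\kappa_0$ for all $D\in\mathscr D$.

For points $x_1,\dots,x_n$ and $z_1,\dots,z_n$, consider the vectors $\big(D(x_i),D\circ G_\theta(z_i)\big)_{i\le n}$ as $(\theta,D)$ ranges over $\Theta\times\mathscr D$. Let $H_n$ be the logarithm of their covering number at radius $1/n$ in supremum norm, maximized over the points. Below, $K$ denotes constants that depend only on $\kappa_0$.

**Lemma 4.1.** *Under $(H_D)$, for all $\eta\in(0,1]$ and $x\ge1$, with probability at least $1-e^{-x}$,*
$$|\hat W(\theta)-W(\theta)|\le\eta J(\theta)+K\frac{H_n+x}{\eta n},\qquad\forall\theta\in\Theta.$$

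The proof is in Section 5.3.

**Theorem 4.1.** *Assume $(H_D)$. Let $C=C_1$ under $(H^1_\varepsilon)$, and $C=C_\star$ under $(H_\varepsilon^\star)$. For $x\ge1$, put $r=\varepsilon^2+(H_n+x)/n$. Then, for every density $p^\star$, with probability at least $1-e^{-x}$,*
$$D_{\rm JS}(p^\star,p_{\hat\theta})\le\min\big\{C\cdot\mathrm{opt},\ \mathrm{opt}+\Delta_{\mathscr D}\big\}+K\big(\sqrt{r\cdot\mathrm{opt}}+r\big).$$

*Proof.* On the event of Lemma 4.1, the definition of $\hat\theta$ gives, for every $\theta'\in\Theta$,
$$W(\hat\theta)-W(\theta')\le\eta\big(J(\hat\theta)+J(\theta')\big)+Kr/\eta.\tag{9}$$
Combine this with (8) and $\varepsilon\sqrt{J}\le\eta J+\varepsilon^2/\eta$. If $\eta$ is at most a small universal constant $\eta_0$, the terms in $J(\hat\theta)$ can be absorbed on the left. Thus
$$J(\hat\theta)\le(C+K\eta)J(\theta')+Kr/\eta.\tag{10}$$
Moreover, $J(\hat\theta)\le W(\hat\theta)+2\Delta_{\mathscr D}$ and $W(\theta')\le J(\theta')$. So, by (9) and (10),
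$$J(\hat\theta)\le(1+K\eta)J(\theta')+2\Delta_{\mathscr D}+Kr/\eta.$$
Take the infimum over $\theta'$ in the last two displays, with the deterministic choice $\eta=\min(\eta_0,\sqrt{r/\mathrm{opt}})$. $\square$

The second term of the minimum is the type of guarantee obtained by Biau et al. (2020) and Puchkin et al. (2024). The first term holds however badly the discriminators approximate $D_\theta^\star$.

### 4.2 Explicit discriminator families

**Pairwise discriminators.** The family $\mathscr D^1=\{D_{\theta,\theta'}\}_{\theta,\theta'\in\Theta}$ satisfies $(H_D)$ and $(H_0^1)$. So does its union with any family satisfying $(H_D)$, such as a class of neural networks with clipped output. Adding $\mathscr D^1$ cannot increase $\Delta_{\mathscr D}$. It therefore secures the factor $C_1$ while preserving the approximation properties of the original discriminators.

**Recurrent discriminators.** For $k\ge1$, let $\mathscr D^\star_k$ consist of the functions obtained from the constant $1/2$ by applying at most $k$ maps $\Psi^{\kappa_\star}_{\theta,\theta'}$. They take values in $[1-\tau,\tau]$. In terms of $s=\ln(D/(1-D))$, one step reads
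$$s\mapsto2\operatorname{artanh}\Big(\gamma\tanh\frac{s+\ln p_{\theta'}-\ln p_\theta}2\Big),\qquad\gamma=\sqrt5-2,$$
and it does not depend on $s$ where one of the two densities vanishes. This is a recurrent network with a single neuron, whose inputs are log-likelihood ratios of generators. It is also the classical filter of a two-state hidden Markov chain, and it is $\gamma$-Lipschitz in $s$.

Deleting the innermost of $k+1$ maps therefore changes $s$ by at most $\gamma^k\ln(1/\tau)$, and the discriminator by at most $\gamma^k/8$. Hence $\mathscr D_k^\star$ satisfies $(H_\varepsilon^\star)$ with $\varepsilon=\gamma^k/8$. This is less than $1/n$ for $k=\lceil\ln n\rceil$.

**Corollary 4.1.** *Suppose that $\Theta$ has $M\ge2$ elements, and let $n\ge2$, $x\ge1$. There is a universal constant $K$ such that, for every density $p^\star$, each of the following holds with probability at least $1-e^{-x}$:*
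$$\sqrt{D_{\rm JS}(p^\star,p_{\hat\theta})}\le\sqrt{C_1\,\mathrm{opt}}+K\sqrt{\frac{\ln M+x}n}\qquad\text{if }\mathscr D=\mathscr D^1,$$
$$\sqrt{D_{\rm JS}(p^\star,p_{\hat\theta})}\le\sqrt{C_\star\,\mathrm{opt}}+K\sqrt{\frac{\ln M\ln n+x}n}\qquad\text{if }\mathscr D=\mathscr D^\star_{\lceil\ln n\rceil}.$$

*Proof.* Counting the pairs $(\theta,D)$ gives $H_n\le3\ln M$ in the first case and $H_n\le(2\lceil\ln n\rceil+2)\ln M$ in the second. Apply Theorem 4.1. $\square$

No regularity of the generators is needed here. For a bounded set $\Theta\subset\mathbb R^p$, suppose instead that $\theta\mapsto G_\theta(z)$ is Lipschitz uniformly in $z$, and that $(\theta,\theta',x)\mapsto\ln(p_{\theta'}(x)/p_\theta(x))$ is Lipschitz. Discretizing each parameter at scale $1/n$ gives $H_n=O(p\ln n)$ for $\mathscr D^1$ and $H_n=O(p\ln^2n)$ for $\mathscr D^\star_{\lceil\ln n\rceil}$. Theorem 4.1 then applies with the same leading constants.

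## 5 Technical results

### 5.1 Proof of Lemma 3.1

For both triples, $\beta>c>\gamma$ and $\beta\ln(1+a)=\ln\frac{1+\gamma}{1-\gamma}$. We define a constant $m$ by the following table, in which decimal values are rounded.

| | $\gamma$ | $c$ | $\frac{\beta a}{1+a}-c$ | $2\gamma-\gamma^2-c$ | $c-6\gamma^5$ | $m$ |
|---|---|---|---|---|---|---|
| First triple | 0.546 | 0.628 | 0.255 | 0.165 | 0.338 | $1/5$ |
| Second triple | 0.236 | 0.306 | $\tau^2-c\approx0.076$ | 0.111 | 0.301 | $\tau^2-c$ |

In both cases,
$$\frac{\beta a}{1+a}-c\ge m,\qquad2\gamma-\gamma^2-c\ge\frac{2m}3,\qquad c-6\gamma^5\ge\frac{5m}4.\tag{11}$$
For $-1\le y<1$, let $\Lambda(y)=-\ln(1-y)-y$ and
$$u(y)=\ln(1-\gamma y)-c\ln(1-y)=\sum_{k\ge1}u_ky^k,\qquad u_k=\frac{c-\gamma^k}k>0.$$
Note that $u(0)=u(-1)=0$.

**Step 1.** We show that
$$0\le-u(-y)\le m\,\frac{y(1-y)}{1+y},\qquad0\le y\le1.\tag{12}$$
The function $-u(-y)$ vanishes at both endpoints. Its derivative is positive at $0$ and has at most one zero. This gives the left inequality.

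For the right one, let
$$\phi(y)=m\frac{y(1-y)}{1+y}+\ln(1+\gamma y)-c\ln(1+y),\qquad y\ge0.$$
Then $\phi(0)=\phi(1)=0$ and
$$\phi''(y)=-\frac{4m}{(1+y)^3}+\frac c{(1+y)^2}-\frac{\gamma^2}{(1+\gamma y)^2}.$$
For the first triple, $\phi''(y)\le(c-\gamma^2-2m)/(1+y)^2<0$ on $[0,1]$, so $\phi\ge0$ there.

For the second triple, $\gamma/(1+\gamma)=\tau^2/2$. Hence $\phi'(1)=0$ and
$$4\phi''(1)=3c-(2\tau^2+\tau^4)=0.917\ldots-0.909\ldots>0.$$
Since $\phi'(y)\to-m$ as $y\to\infty$, the derivative also vanishes in $(1,\infty)$. As $(1+y)^2(1+\gamma y)\phi'(y)$ is a cubic polynomial, $\phi'$ has at most one zero in $(0,1)$. Now $\phi$ is positive just to the left of $1$. A negative value in $(0,1)$ would produce both an interior minimum and an interior maximum, which is impossible. This proves (12).

**Step 2.** We show that
$$S(y):=u(y)+\frac{1+y}{1-y}\,u(-y)\ \ge\ m\max\Big\{\Lambda(y),\ \frac23y^2(1+y)\Big\},\qquad0\le y<1.\tag{13}$$
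We have
$$(1-y)S(y)=2\sum_{l\ge2,\ l\text{ even}}(u_l-u_{l-1})y^l.$$
The series converges absolutely at $y=1$, and its sum there is $0$ because $u(-1)=0$. Therefore $S(y)=\sum_{k\ge2}S_ky^k$, where
$$S_2=S_3=2(u_2-u_1)=2\gamma-\gamma^2-c\ge\frac{2m}3,\qquad S_k=2\sum_{l>k,\ l\text{ even}}(u_{l-1}-u_l).$$
For $l\ge6$, by (11),
$$l(l-1)(u_{l-1}-u_l)\ge c-l\gamma^{l-1}\ge c-6\gamma^5\ge m\,\frac{l-1}{l-2}.$$
Thus $2(u_{l-1}-u_l)\ge m\big(\frac1{l-2}-\frac1l\big)$, and $S_k\ge m/k$ for all $k\ge2$. Since $\Lambda(y)=\sum_{k\ge2}y^k/k$, inequality (13) follows.

**Step 3.** By continuity, we may assume $\xi,q>0$. Put $y=(q-1)/(q+1)$, so that $\kappa+\gamma/(1+q)=(1-\gamma y)/2$. We also have $j(\xi,q)=\xi\ln(1-y)+q\ln(1+y)+b_q(\xi)$. The lemma therefore states that
$$\Gamma(\xi):=\xi u(y)+qu(-y)+g(\xi)\ge0,\qquad\text{where }g=\beta b_a-cb_q.$$
Here $g(1)=g'(1)=0$ and
$$\xi g''(\xi)=\frac{\beta a}{\xi+a}-\frac{cq}{\xi+q}.$$
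By (11), $\xi g''(\xi)\ge m$ when $\xi\le1$, and $\xi^2g''(\xi)\ge m$ when $q\le1\le\xi$. Integrating twice gives
$$g(\xi)\ge m(\xi\ln\xi-\xi+1)\quad\text{if }\xi\le1,\qquad g(\xi)\ge m(\xi-1-\ln\xi)\quad\text{if }q\le1\le\xi.\tag{14}$$

*Case $q\ge1$, $\xi\le1$.* Here $y\ge0$ and $\Gamma(\xi)=\xi S(y)+(1-\xi)qu(-y)+g(\xi)$. By (12), (13), and (14),
$$\frac{\Gamma(\xi)}m\ge\xi\Lambda(y)-(1-\xi)y+\xi\ln\xi-\xi+1=\xi\ln\frac\xi{1-y}-\xi+(1-y)\ge0.$$

*Case $q\ge1$, $\xi\ge1$.* The sign of $\Gamma''(\xi)$ is that of $\beta a(\xi+q)-cq(\xi+a)$, an affine function of $\xi$ that is positive at $0$. So $\Gamma'$ increases and then possibly decreases. Moreover,
$$\Gamma'(1)=u(y)\ge0,\qquad\Gamma'(\infty)=\ln(1-\gamma y)-c\ln2+\beta\ln(1+a)=\ln\frac{1-\gamma y}{1-\gamma}\ge0.$$
Hence $\Gamma'\ge0$ on $[1,\infty)$, and $\Gamma(\xi)\ge\Gamma(1)=S(y)\ge0$.

*Case $q<1$.* Let $s=-y\in(0,1)$ and $z=-u(-s)/m$. By (12), $0\le z\le s(1-s)\le1/4$. By (13),
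$$\Gamma(1)=qS(s)\ge\frac{2m}3s^2(1-s)\ge\frac{2m}3z^2\ge m\Lambda(z),$$
where the last step uses $\Lambda(z)\le z^2/(2(1-z))$. Now
$$\Gamma(\xi)=\Gamma(1)+mz(1-\xi)+g(\xi).$$
For $\xi\le1$, all three terms are nonnegative. For $\xi\ge1$, by (14),
$$\Gamma(\xi)\ge\Gamma(1)+m\big[(1-z)(\xi-1)-\ln\xi\big]\ge\Gamma(1)-m\Lambda(z)\ge0,$$
since the bracket is smallest at $\xi=1/(1-z)$. $\square$

### 5.2 Proof of sufficiency in Theorem 2.1

For $B\ge1$, define the cap $\tau_B=2^{1/B-1}$ and the function
$$\Phi_B(w,q)=B\sup_{D\le\tau_B}\ell(w,q,D).$$
Thus $\Phi_1=j$ and $\tau_{C_\star}=\tau$. The function $\Phi_B$ is continuous and positively homogeneous. It satisfies
$$j\le\Phi_B\le Bj,\qquad\Phi_B(w,q)\le\Phi_B(s,q)+(w-s)\ln2\quad\text{for }0\le s\le w.\tag{15}$$
Only the first inequality needs an argument. If $w\le\tau_B(w+q)$, then $\Phi_B=Bj$. On the remaining interval of values of $q$, the function $\Phi_B$ is affine and $j$ is convex, and the inequality holds at both endpoints.

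The next lemma bounds the effect of everything that a histogram cannot see.

**Lemma 5.1.** *Let $C>1$ and $\nu>0$, and let $\Phi$ be a function such that, for all $w,q\ge0$,*
$$\nu B\le C,\qquad\nu\Phi(w,q)\ge j(w,q),\qquad\nu\Phi(w,q)\ge\big(q-(C-1-\nu)w\big)\ln2.\tag{16}$$
*Then, for all $q,q'\ge0$ and every random variable $\xi\ge0$ with $\mathbb E\xi\le w$,*
$$\mathbb E\big[j(\xi,q)-Cj(\xi,q')\big]-(C-1)(w-\mathbb E\xi)\ln2\le\nu\big[\Phi(w,q)-\Phi_B(w,q')\big].$$

*Proof.* Let $F(s)=j(s,q)-Cj(s,q')+(C-1)s\ln2$. Its derivative $C\ln(1+q'/s)-\ln(1+q/s)$ tends to $0$ at infinity. The sign of $F''(s)$ is that of $q(s+q')-Cq'(s+q)$, which is affine in $s$ and nonpositive at $0$. So $F'$ decreases and then possibly increases to $0$, and its positive part is nonincreasing.

It follows that $x\mapsto\max_{[0,x]}F$ is a concave nondecreasing majorant of $F$. By Jensen's inequality, the left side of the claimed inequality is at most
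$$j(s,q)-Cj(s,q')-(C-1)(w-s)\ln2$$
for some $s\in[0,w]$. Next,
$$j(s,q)-(C-1-\nu)(w-s)\ln2\le\nu\Phi(w,q),$$
because the left side is convex in $s$, and (16) covers $s=0$ and $s=w$. Finally, by (15) and $\nu B\le C$,
$$Cj(s,q')+\nu(w-s)\ln2\ge\nu\Phi_B(w,q').$$
Subtracting the last two inequalities completes the proof. $\square$

**Parameters.** The function $C(1-h(1/C))=j(1,C-1)/\ln2$ increases on $[2,\infty)$ and equals $1$ at $C_1$. It thus suffices to treat $C\in[C_\star,C_1]$ with $AC(1-h(1/C))=1$. Put
$$\kappa=1/C,\qquad\lambda=1/\log_2(2-2\kappa).$$
Since $C>3$, we have $1<\lambda<3<C$. The identity $\ell(1,C-1,\kappa)=j(1,C-1)=(\ln2)/A$ gives
$$\lambda\,\ell(w,q,\kappa)=\big(q-(C-1-\lambda/A)w\big)\ln2.$$
We also have $C_\star\ell(w,q,\kappa_\star)=(q-(C_\star-2)w)\ln2$.

Set $B=A$ if $\lambda\ge A$, and $B=C_\star$ otherwise. By (15) and these two identities, condition (16) holds in each of the following situations:

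1. $\lambda\ge A$, $\Phi=\Phi_B$, and $\nu=\lambda/A$;
2. $\lambda<A$, $\Phi=\Phi_B$, and $\nu=1$;
3. $\lambda<A$, $\Phi=Aj$, and $\nu=\lambda/A$.

**The estimator.** Let $(\Pi_n)$ be nested finite Borel partitions of $E$ that generate the Borel $\sigma$-field, with $|\Pi_n|=o(n)$. Let $\hat V_B(\theta)$ be $B$ times the criterion (1), for the discriminators that are constant on the cells of $\Pi_n$ and at most $\tau_B$. Define $\hat\theta_n$ as a minimizer of
$$\theta\mapsto\min\big\{A\hat V_1(\theta),\ \hat V_B(\theta)\big\}.$$
This amounts to solving an uncapped GAN and a capped GAN, and comparing their values. When $B=A$, we have $\hat V_B\le A\hat V_1$, so only the capped GAN is needed.

Write $P^\star$ and $P_\theta$ for the laws with densities $p^\star$ and $p_\theta$, and let
$$V_B(\theta)=\sum_{U\in\Pi_n}\Phi_B\big(P^\star(U),P_\theta(U)\big).$$
Then $\hat V_B$ is the same sum computed from the empirical frequencies, whose expected $\ell^1$ errors are at most $\sqrt{|\Pi_n|/n}$.

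For every $\delta>0$, a continuous positively homogeneous function of $(w,q)$ is within $\delta(w+q)$ of a Lipschitz one. Its integral is therefore uniformly continuous in the pair of probability measures, for the total variation distance, with a modulus independent of the underlying space. In particular, $\hat V_B-V_B$ and $\hat V_1-V_1$ tend to $0$ in probability, uniformly in $p^\star$.

**Pointwise factor.** By (15) and the definition of $\hat\theta_n$, we have $\hat V_1(\hat\theta_n)\le A\min_\theta\hat V_1(\theta)$. For fixed $p^\star$, the martingale convergence theorem gives $V_1(\theta)\to J(\theta)$. Since $\Theta$ is finite, $\hat\theta_n$ has pointwise factor $A$.

**Uniform factor.** Let $\bar P$ be the average of the $P_\theta$, and set
$$P^n_\theta=\sum_{U\in\Pi_n,\ \bar P(U)>0}P_\theta(U)\,\bar P(\cdot\mid U).$$
By martingale convergence, $P_\theta^n\to P_\theta$ in total variation. Thus $J_n(\theta):=2D_{\rm JS}(P^\star,P^n_\theta)$ tends to $J(\theta)$, uniformly in $p^\star$.

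On a cell $U$, apply Lemma 5.1 with $w=P^\star(U)$, $q=P_\theta(U)$, and $q'=P_{\theta'}(U)$. For $\xi$, take the density of the absolutely continuous part of $P^\star|_U$ with respect to $\bar P(\cdot\mid U)$, or $\xi=0$ if $\bar P(U)=0$. The singular part has mass $w-\mathbb E\xi$, so the left side in the lemma is exactly the contribution of $U$ to $J_n(\theta)-CJ_n(\theta')$.

Summing over the cells, situations 1 and 2 give
$$J_n(\theta)-CJ_n(\theta')\le\nu\big[V_B(\theta)-V_B(\theta')\big].$$
When $\lambda<A$, situation 3 also gives
$$J_n(\theta)-CJ_n(\theta')\le\frac\lambda A\big[AV_1(\theta)-V_B(\theta')\big].$$
Take $\theta=\hat\theta_n$ and let $\theta'$ minimize $J$. By the definition of $\hat\theta_n$, the empirical version of one of the available brackets is nonpositive. Hence $J(\hat\theta_n)\le CJ(\theta')+o_{\mathbb P}(1)$, uniformly in $p^\star$. $\square$

### 5.3 Proof of Lemma 4.1

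We use the offset symmetrization argument of Liang et al. (2015). Let $\mathscr F$ consist of the functions
$$f(x,z)=\pm\frac{\ln(2D(x))+\ln(2-2D\circ G_\theta(z))}{2\ln(1/\kappa_0)},\qquad(\theta,D)\in\Theta\times\mathscr D.$$
Write $Q$ for the law of $(X_1,Z_1)$ and $Q_n$ for the empirical measure of the pairs $(X_i,Z_i)$. Put $R(\theta,D)=4J(\theta)-L(\theta,D)$. Then $|f|\le1$, and by (7),
$$Qf^2\le Kv(\theta,D)\le KR(\theta,D).$$

Fix $\rho\in(0,1]$ and let $\tilde f=f+\rho f^2/2$. Then
$$T:=\sup_{f\in\mathscr F}\big[(Q_n-Q)f-\rho Qf^2\big]=\sup_{f\in\mathscr F}\Big[(Q_n-Q)\tilde f-\frac\rho2(Q_n+Q)f^2\Big].$$
Introduce an independent copy of the sample and independent random signs $\sigma_i$. The Jensen and Cauchy-Schwarz inequalities give $\mathbb Ee^{sT}\le\mathbb Ee^{2sT'}$ for $s>0$, where
$$T'=\sup_{f\in\mathscr F}\frac1n\sum_{i=1}^n\Big(\sigma_i\tilde f-\frac\rho2f^2\Big)(X_i,Z_i).$$
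Given the sample, this supremum may be restricted to $2e^{H_n}$ functions at a cost of $K/n$. Since $|\tilde f|\le3|f|/2$ and $\cosh y\le e^{y^2/2}$, each of these functions satisfies
$$\mathbb E_\sigma\exp\Big(\frac{4\rho}9\sum_{i=1}^n\Big(\sigma_i\tilde f-\frac\rho2f^2\Big)(X_i,Z_i)\Big)\le1.$$
With $s=2\rho n/9$, we get $\mathbb Ee^{sT}\le e^{H_n+K}$. By Markov's inequality, $T\le K(H_n+x)/(\rho n)$ with probability at least $1-e^{-x}$.

Choose $\rho$ to be a small enough multiple of $\eta$. On the same event, for all $\theta$ and $D$,
$$|\hat L(\theta,D)-L(\theta,D)|\le\frac\eta4R(\theta,D)+\zeta,\qquad\zeta=K\frac{H_n+x}{\eta n}.$$
Thus $4J-\hat L$ lies between $(1-\eta/4)R-\zeta$ and $(1+\eta/4)R+\zeta$. Take infima over $D\in\mathscr D$. Since $0\le\inf_DR(\theta,D)=4J(\theta)-W(\theta)\le4J(\theta)$, we conclude that $|\hat W(\theta)-W(\theta)|\le\eta J(\theta)+\zeta$. $\square$
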